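# A short root count for the single server queue with batch arrivals and semi-Markov services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the single server queue with batch arrivals in which an irreducible Markov chain on $N$ customer types modulates the services. Abhishek, Boon, Boxma and Núñez-Queija obtained its transient and stationary queue length distributions by counting the zeros of a determinant in the unit disc, with no assumption on their multiplicities. We give a shorter proof. The count is read off from an explicit continuous logarithm on the unit circle. A triangle inequality for power series coefficients then shows that the resulting linear equations have only one solution.

In the transient case there are $N$ zeros inside the disc. In steady state, with load below one, there are $d$ simple zeros on the circle and $N-d$ inside, where the integer $d$ measures periodicity. The earlier count is the case $d=1$, and it fails otherwise. If the mean batch size is also finite, we obtain a stationary distribution for every $d$ and decide when it is unique. It always is when $d=1$.

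**Keywords:** batch arrivals, semi-Markov service times, zeros in the unit disc, argument principle, boundary probabilities.

## 1 Introduction

Dependence between consecutive service times occurs in production lines, in communication networks and at road junctions. A standard model gives each customer one of $N$ types and lets types and service times form a semi-Markov process. The generating function of the queue length then solves a linear system, with matrix $zI-A(z)$ in steady state and $zI-rA(z)$ in the transient regime. Here $A(z)$ describes the arrivals during one service, and $r$ marks the number of departures. The system contains $N$ unknown boundary terms, which are found from the zeros of its determinant in the unit disc.

Neuts [16] and Çinlar [5] treated single Poisson arrivals, under conditions that make the individual zeros analytic in $r$. Neuts [17] later allowed batches. Abhishek, Boon, Boxma and Núñez-Queija [1] removed the conditions on the zeros and worked with a more general recursion. Their main result is that $\det(zI-rA(z))$ has $N$ zeros in $|z|<1$ for $0\le r<1$, and that for a stable queue $\det(zI-A(z))$ has $N-1$ zeros there and a simple zero at $z=1$ [1, Propositions 4, 6 and 8]. From these counts they derive the generating functions.

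Such counts are usually proved in one of two ways. The first is to deform the matrix. In [1], following [2, 8, 19], the off-diagonal entries are multiplied by a parameter $t$. Rouché's theorem handles $t=0$, diagonal dominance and the argument principle handle $t<1$, and a sign argument tracks the zero that reaches the circle at $t=1$. For Markov additive processes, a limit in the killing rates plays a similar role [12]. The second way is to factorize $zI-A(z)=U(z)(zI-G)$; see [4, 13, 18]. One then has to construct the first passage matrix $G$, show that it is stochastic, find its eigenvalues on the circle, and prove that $U(z)$ is invertible on the closed disc.

The count for general chains of $M/G/1$ type, including periodic ones, is due to Gail, Hantler and Taylor [9], and recent work still relies on it [15]. The linear independence of the resulting equations is the subject of Gail, Hantler, Sidi and Taylor [7]. For a related model, Cohen and Down [6] show how known uniqueness of the solution can replace Rouché's theorem.

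Our contribution is a proof with no deformation and no factorization. On $|z|=1$, the nonzero eigenvalues of $I-A(z)/z$ have positive real part. The sum of their principal logarithms is therefore a continuous logarithm of the determinant, away from its zeros. This sum is symmetric in the eigenvalues, so it does not matter whether they collide. One limit at $z=1$ then gives the count. A separate inequality of a few lines proves that the boundary equations have a unique solution, in both regimes and for zeros of any multiplicity. That point is not proved in [1].

Several ingredients are known. The fact that a matrix function with definite real part has index zero is familiar from Wiener–Hopf theory [10]. Scalar counts with zeros on the contour are treated in [3, 14]. Steps 1 and 2 of Section 3.1 are classical Perron–Frobenius computations (compare [9, 13]), which we prove for completeness. The simplification lies in Steps 3 and 4.

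The steady-state count in [1] needs one correction: in periodic models the determinant has zeros on the circle other than $z=1$. For an irreducible type chain and load below one, Theorem 1 gives the count in all cases, and it agrees with [1] whenever the statement there is true. Theorem 2 gives the stationary distributions described in the abstract, assuming also a finite mean batch size. Theorem 3 gives the transient result for complex $|r|<1$, with no condition on the load or on moments.

Section 2 describes the model and Section 3 contains the proofs. Section 4 specializes to Poisson batch arrivals. Section 5 treats two customer types and gives a counterexample to the uncorrected count.

## 2 Model description

### 2.1 The $M^X/G/1$ queue with semi-Markov service times

Nonempty batches arrive in a Poisson stream of rate $\lambda$. Their sizes are i.i.d. copies of a random variable $B\ge1$ with generating function $B(z)$. Customer $n$ has type $J_n\in\{1,\dots,N\}$ and service time $G^{(n)}$. Types and service times form a semi-Markov process, independent of the arrivals, with

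$$\tilde G_{ij}(s)=\mathbb E\big[\exp(-sG^{(n)})\,1_{\{J_{n+1}=j\}}\mid J_n=i\big].$$

If $A_n$ denotes the number of arrivals during the $n$th service, then

$$A_{ij}(z):=\mathbb E\big[z^{A_n}1_{\{J_{n+1}=j\}}\mid J_n=i\big]=\tilde G_{ij}\big(\lambda(1-B(z))\big).\tag{2.1}$$

### 2.2 General model

As in [1], we drop the special form (2.1). Let $A(z)=\sum_{k\ge0}a_kz^k$, where the $a_k$ are nonnegative $N\times N$ matrices and $P=A(1)$ is stochastic and irreducible. Given the past and $J_n=i$, the pair $(A_n,J_{n+1})$ equals $(k,j)$ with probability $a_k(i,j)$. Let $B_1,B_2,\dots$ be i.i.d. copies of $B\ge 1$, independent of these pairs and of the initial state. The number of customers left behind by the $n$th departure satisfies

$$X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}},\qquad n\ge1.\tag{2.2}$$

Thus $(X_n,J_{n+1})$ is a Markov chain. We write $e$ for the column vector of ones and $\pi$ for the stationary row vector of $P$. The load is $\rho=\pi A'(1)e$.

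Zeros and eigenvalues are counted with multiplicity. We use three textbook facts; for the first two see [11].

* **(F1)** The eigenvalue $1$ of $P$ is algebraically simple, and $\pi>0$. The eigenvalues of $P$ of modulus one are the $s$th roots of unity, where $s$ is the period of $P$.
* **(F2)** The eigenvalues of a matrix, as an unordered $N$-tuple, depend continuously on its entries.
* **(F3)** Let $F$ be analytic in $|z|<1$ and continuous on $|z|\le1$. Suppose $F(z)=z^m\exp L(z)$ on $|z|=1$, with $m$ an integer and $L$ continuous on the circle. Then $F$ has exactly $m$ zeros in $|z|<1$.

Fact (F3) is the argument principle, applied on a circle of radius slightly less than one.

## 3 The queue length distribution at departure epochs

Let $g_n(z)$ be the row vector with entries $\mathbb E[z^{X_n}1_{\{J_{n+1}=j\}}]$. Conditioning on $(X_{n-1},J_n)$ in (2.2) gives

$$z\,g_n(z)=\big(g_{n-1}(z)+(B(z)-1)\,g_{n-1}(0)\big)A(z),\qquad |z|\le1.\tag{3.1}$$

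The following observation is used in both regimes. For $|z|=1$, the absolute row sums of $A(z)/z$ are at most one. Hence

$$\text{every eigenvalue }\mu\text{ of }I-rA(z)/z\text{ satisfies }|\mu-1|\le|r|.\tag{3.2}$$

For $|r|\le1$, every nonzero eigenvalue therefore lies in the open right half-plane. On that half-plane the principal logarithm $\operatorname{Log}$ is continuous, and $\operatorname{Log}w-\operatorname{Log}w'=\operatorname{Log}(w/w')$.

### 3.1 Steady-state analysis

In this subsection we assume $\rho<1$ and $\mathbb E[B]<\infty$. The second assumption is not used in Steps 1–4. Put

$$M(z)=zI-A(z),\qquad C(z)=\operatorname{adj}M(z),$$

so that $MC=CM=(\det M)I$. Since $\pi>0$ and $\rho$ is finite, $\sum_k ka_k$ converges. Hence $M$, $C$ and $\det M$ are continuously differentiable on the closed disc. A zero on the circle is called simple if the derivative there is nonzero.

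**First equation.** Let $f(z)$ be the vector generating function of an invariant measure of finite mass $\kappa$, and set

$$p=f(0),\qquad h(z)=\frac{f(z)+(B(z)-1)p}{z}.$$

As $B(0)=0$, the function $h$ is a power series with summable coefficients. By (3.1), invariance means $f=hA$. Therefore

$$h(z)M(z)=(B(z)-1)\,p.\tag{3.3}$$

Taking $z=1$ shows that $f(1)=h(1)=\kappa\pi$. Now multiply (3.3) by $e$, divide by $z-1$ and let $z\uparrow1$. This gives

$$\mathbb E[B]\,pe=\kappa(1-\rho).\tag{3.4}$$

This identity also yields the existence of a stationary distribution, for which [1] appeals to Loynes' theorem.

**Proposition 1.** *Fix an initial state, and let $\nu_n$ be the average of the laws of $(X_m,J_{m+1})$ over $0\le m<n$. Every statewise limit $\nu$ of a subsequence of $(\nu_n)$ is a stationary distribution. In particular, a stationary distribution exists.*

*Proof.* Such limits exist by a diagonal argument, and they have mass $\kappa\le1$. One transition changes $\nu_n$ by at most $1/n$ at each state, and each state has finitely many predecessors. So $\nu$ is invariant.

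Sum (2.2), take expectations and divide by $n$:

$$0\le\frac{X_0}{n}-1+\frac1n\sum_{m=1}^n\mathbb E[A_m]+\mathbb E[B]\,\nu_n(X=0).$$

The average of the $\mathbb E[A_m]$ tends to $\rho$, because $P$ is finite and irreducible. Hence $\mathbb E[B]\,\nu(X=0)\ge1-\rho$, and (3.4) forces $\kappa=1$. ∎

**Remaining equations.** The other equations for $p$ come from the zeros of $\det M(z)$. Steps 1 and 2 describe the zeros on the circle, Step 3 counts those inside, and Step 4 shows that they determine $p$. For $|z|=1$ we write

$$K(z)=I-A(z)/z,\qquad\text{so that}\qquad \det M(z)=z^N\det K(z).$$

**Step 1: The zero at $z=1$.** Let $c$ be the product of the $N-1$ nonzero eigenvalues of $I-P$. They have positive real parts and the nonreal ones occur in conjugate pairs, so $c>0$.

**Proposition 2.** *We have $C(1)=c\,e\pi$ and $(\det M)'(1)=c(1-\rho)>0$.*

*Proof.* Since $(I-P)C(1)=C(1)(I-P)=0$, fact (F1) shows that $C(1)$ is a multiple of $e\pi$. The trace of an adjugate is the $(N-1)$th elementary symmetric function of the eigenvalues, so the multiple is $c$. Jacobi's formula now gives

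$$(\det M)'(1)=\operatorname{tr}\big(C(1)M'(1)\big)=c\,\pi\big(I-A'(1)\big)e=c(1-\rho).\qquad∎$$

**Step 2: The other zeros on the circle.** If $z=1$ is known to be the only zero on the circle, this step can be skipped and $d=1$.

**Proposition 3.** *The zeros of $\det M(z)$ on $|z|=1$ are the $d$th roots of unity, for some $d\ge1$. For each such zero $\omega$ and all $|z|=1$, the matrices $K(\omega z)$ and $K(z)$ are similar.*

*Proof.* Let $|\omega|=1$ and $A(\omega)v=\omega v$, with $\max_i|v_i|=1$. If $|v_i|=1$, then $\omega v_i=\sum_{j,k}a_k(i,j)\,\omega^kv_j$ expresses a point of the circle as an average of points of the closed disc. Hence

$$\omega^kv_j=\omega v_i\qquad\text{whenever }a_k(i,j)>0.\tag{3.5}$$

By irreducibility, all entries of $v$ have modulus one and (3.5) holds for every $i$. With $V=\operatorname{diag}(v)$, it follows that $K(\omega z)=VK(z)V^{-1}$.

So $z$ is a zero if and only if $\omega z$ is, and the zeros on the circle form a group. By Proposition 2, the element $1$ is isolated in this group. The group is therefore finite, and so consists of the $d$th roots of unity for some $d$. ∎

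**Step 3: The count.**

**Theorem 1.** *Let $P$ be irreducible and $\rho<1$. The $d$ zeros of $\det M(z)$ on $|z|=1$ are simple, and there are exactly $N-d$ zeros in $|z|<1$. In particular, if $z=1$ is the only zero on the circle, there are exactly $N-1$ zeros inside.*

*Proof.* The function $F(z)=\det M(z)/(z^d-1)$ is analytic in the open disc. It extends continuously to the closed disc, because $\det M$ is differentiable and vanishes at the $d$th roots of unity. For $|z|=1$ with $z^d\ne1$, let $\mu_1(z),\dots,\mu_N(z)$ be the eigenvalues of $K(z)$, in any order, and put

$$L(z)=\sum_{j=1}^N\operatorname{Log}\mu_j(z)-\operatorname{Log}(1-z^{-d}).$$

By (3.2) and (F2), $L$ is continuous there, and

$$F(z)=z^{N-d}\exp L(z).\tag{3.6}$$

Let $z\to1$ along the circle. Exactly one eigenvalue, say $\mu_1(z)$, tends to $0$. The others tend to the nonzero eigenvalues of $I-P$, so the sum of their logarithms converges. By Proposition 2,

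$$\operatorname{Log}\mu_1(z)-\operatorname{Log}(1-z^{-d})=\operatorname{Log}\frac{z^{d-N}F(z)}{\mu_2(z)\cdots\mu_N(z)}\longrightarrow\log\frac{1-\rho}{d}.$$

Thus $L$ extends continuously to $z=1$. By Proposition 3, $L(\omega z)=L(z)$ whenever $\omega^d=1$. So $L$ extends continuously to the whole circle, and (3.6) holds on all of it.

In particular $F$ does not vanish on the circle, which means that the zeros of $\det M$ there are simple. By (F3), $F$ has $N-d$ zeros inside. ∎

**Step 4: The zeros determine the boundary vector.** We include the parameter $r$ for use in Section 3.2.

**Proposition 4.** *Let $|r|\le1$, and let the row vector $q(z)$ be analytic in $|z|<1$ and continuous on $|z|\le1$. If $q(z)(zI-rA(z))$ is a constant vector $u$, then $u=0$.*

*Proof.* Write $q(z)=\sum_nq_nz^n$ and $\|x\|=\sum_j|x_j|$. As $P$ is stochastic, $\sum_k\|xa_k\|\le\|x\|$ for every row vector $x$. In the identity $zq(z)-u=rq(z)A(z)$, add the norms of the coefficients of $z^0,\dots,z^n$:

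$$\|u\|+\sum_{l<n}\|q_l\|\;\le\sum_{l+k\le n}\|q_la_k\|\;\le\;\sum_{l\le n}\|q_l\|.$$

Hence $\|u\|\le\|q_n\|$ for every $n$. The $q_n$ are Fourier coefficients of a continuous function, so they tend to zero. ∎

By Theorem 1, $\det M$ has exactly $N-1$ zeros $\zeta\neq1$ in the closed disc. Let $m(\zeta)$ denote the multiplicity of $\zeta$, and consider the linear system

$$pe=\frac{1-\rho}{\mathbb E[B]},\qquad p\,C^{(l)}(\zeta)=0\quad\text{for all these }\zeta\text{ and }0\le l<m(\zeta).\tag{3.7}$$

**Theorem 2.** *Let $P$ be irreducible, $\rho<1$ and $\mathbb E[B]<\infty$. The system (3.7) has exactly one solution $p$, and*

$$f(z)=(B(z)-1)\,p\,A(z)M(z)^{-1},\tag{3.8}$$

*extended by continuity to the zeros of $\det M$, is the generating function of a stationary distribution of $(X_n,J_{n+1})$, with $f(0)=p$. This is the only stationary distribution if and only if*

$$B(\omega)\ne1\quad\text{for every }\omega\ne1\text{ with }\omega^d=1,\tag{3.9}$$

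*which holds automatically when $d=1$. Under (3.9), the averaged laws converge to it from every initial distribution, so $f(z)=\lim_n g_n(z)$ whenever this limit exists.*

*Proof.* Let $u$ be the difference of two solutions of (3.7), and put $q=uC/\det M$. By (3.7), $q$ has no poles in the open disc. Moreover, $uC$ vanishes at every zero on the circle; at $z=1$ this is because $uC(1)=c\,(ue)\pi=0$. These zeros are simple and $C$ is differentiable, so $q$ extends continuously to the closed disc. Since $qM=u$, Proposition 4 gives $u=0$.

Suppose that (3.9) holds, and take any stationary distribution. By (3.3),

$$(B(z)-1)\,p\,C(z)=h(z)\det M(z).$$

At each zero $\zeta\ne1$ we have $B(\zeta)\ne1$, by (3.9) on the circle and by $|B(z)|\le|z|$ inside it. Together with (3.4), this shows that $p=f(0)$ solves (3.7). Formula (3.8) follows from $f=hA$, since $A$ and $M$ commute. So there is at most one stationary distribution. Proposition 1 gives its existence and the convergence of the averaged laws from each initial state. Dominated convergence extends this to any initial distribution.

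Suppose next that (3.9) fails. The model with the same $A(z)$ and with $B(z)=z$ does satisfy (3.9). Let $p^*$ and $f^*$ be its solution. Then $p=p^*/\mathbb E[B]$ solves (3.7), and (3.8) becomes

$$f(z)=\frac{1-B(z)}{\mathbb E[B](1-z)}\,f^*(z).$$

The scalar factor generates the probabilities $\mathbb P(B>k)/\mathbb E[B]$, $k\ge0$. So $f$ generates a probability distribution, and $f(0)=p$. By (3.8), $zf=(f+(B-1)p)A$, so this distribution is stationary.

Finally, take $\omega$ violating (3.9), with $v$ as in (3.5). Then $\omega^{B_n}=1$ almost surely, so by (2.2) and (3.5) the quantity $\omega^{X_n}v_{J_{n+1}}$ does not depend on $n$. Applying Proposition 1 to the initial states $(0,1)$ and $(1,1)$ gives two stationary distributions with disjoint supports. ∎

*Remark 1.* Since (3.7) has a unique solution and it is nonzero, the homogeneous equations in (3.7) have rank exactly $N-1$. A simple zero $\zeta$ contributes one scalar equation, because $C(\zeta)$ then has rank one.

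*Remark 2.* Formula (3.8) is the transpose of the steady-state formula in [1]. There analyticity is imposed on $f$, whereas (3.7) imposes it on $h$. Since $zh=f+(B-1)p$, the two requirements agree at every $\zeta\ne0$. At $\zeta=0$, ours also enforces $f(0)=p$. Example 2 below shows that this can matter.

### 3.2 Transient analysis

We now drop the assumptions on $\rho$ and $\mathbb E[B]$, and allow any initial distribution $g_0$. For complex $|r|<1$ put

$$f(r,z)=\sum_{n\ge0}r^ng_n(z),\qquad M(r,z)=zI-rA(z),\qquad C(r,z)=\operatorname{adj}M(r,z).$$

**Theorem 3.** *For $|r|<1$, the function $\det M(r,z)$ has no zeros on $|z|=1$ and exactly $N$ zeros in $|z|<1$. Away from these zeros,*

$$f(r,z)=\big(z\,g_0(z)+r(B(z)-1)\,p\,A(z)\big)M(r,z)^{-1}.\tag{3.10}$$

*Here $p=f(r,0)$ is the unique solution of the linear equations*

$$\frac{\partial^l}{\partial z^l}\Big[\big(g_0(z)+(B(z)-1)p\big)C(r,z)\Big]_{z=\zeta}=0,\qquad 0\le l<m(\zeta),\tag{3.11}$$

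*where $\zeta$ runs through the zeros in $|z|<1$ and $m(\zeta)$ is the multiplicity of $\zeta$.*

*Proof.* **Step 1: The count.** For $|z|=1$, the eigenvalues $\mu_j(z)$ of $I-rA(z)/z$ all have positive real part, by (3.2). Hence

$$\det M(r,z)=z^N\exp\sum_{j=1}^N\operatorname{Log}\mu_j(z).$$

The exponent is continuous by (F2), and (F3) gives $N$ zeros.

**Step 2: The boundary vector.** Let $p=f(r,0)$. Multiplying (3.1) by $r^n$ and summing over $n\ge1$ gives (3.10). Equivalently, $f=g_0+rhA$, where $h=(f+(B-1)p)/z$ is analytic in $|z|<1$. Thus

$$h(z)M(r,z)=g_0(z)+(B(z)-1)p,$$

and multiplication by $C(r,z)$ proves (3.11).

Let $u$ be the difference of two solutions of (3.11). As $B(z)\ne1$ in the open disc, $q(z)=uC(r,z)/\det M(r,z)$ has no poles there. By Step 1 it is continuous up to the circle. Since $q(z)M(r,z)=u$, Proposition 4 gives $u=0$. ∎

## 4 Poisson batch arrivals: periodicity, arrival epochs and arbitrary epochs

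In the model of Section 2.1, the integer $d$ can be read from the data.

**Proposition 5.** *Assume (2.1), with $P$ irreducible and $0<\rho<1$. Let $s$ be the period of $P$, and let $b$ be the greatest common divisor of the possible batch sizes. Then $d=\gcd(s,b)$.*

*Proof.* Since $\rho>0$, some transition $i\to j$ has a nonzero service time with positive probability. For this pair, $a_k(i,j)>0$ both for $k=0$ and for every possible batch size $k$. By (3.5), each zero $\omega$ on the circle then satisfies $\omega^k=1$ for all these $k$, so $\omega^b=1$.

If $\omega^b=1$, then $A(\omega)=P$ by (2.1). By (F1), such an $\omega$ is a zero exactly when $\omega^s=1$. ∎

In particular, $d=1$ if $P$ is aperiodic or if batches of size one can occur.

For $d=1$, the passage from departures to other epochs is the standard one used in [1, Section 4], and we recall it unchanged. Count the members of a batch as arriving one by one. The numbers of upcrossings and downcrossings of any level differ by at most one, so in steady state an arriving customer sees the departure distribution $f(z)e$. That customer sees those present before the batch and, independently, those ahead within the batch. The latter number has generating function $(1-B(z))/(\mathbb E[B](1-z))$. Dividing by this factor and applying PASTA, the queue lengths just before a batch arrival and at an arbitrary time satisfy

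$$\mathbb E\big[z^{X^{ba}}\big]=\mathbb E\big[z^{X^{arb}}\big]=\mathbb E[B]\,(z-1)\,p\,A(z)M(z)^{-1}e.$$

## 5 The model with two customer types

Let $N=2$, under the assumptions of Theorem 2. Then $\det M$ has exactly one zero $\hat z\ne1$ in the closed disc, and (3.7) reads

$$p_1+p_2=\frac{1-\rho}{\mathbb E[B]},\qquad (p_1,\;p_2)\begin{pmatrix}\hat z-A_{22}(\hat z)&A_{12}(\hat z)\\ A_{21}(\hat z)&\hat z-A_{11}(\hat z)\end{pmatrix}=0.$$

When the denominator below is nonzero, the second column gives

$$p_1=\frac{1-\rho}{\mathbb E[B]}\cdot\frac{A_{11}(\hat z)-\hat z}{A_{11}(\hat z)+A_{12}(\hat z)-\hat z},$$

in agreement with [1, Section 5]. Two examples explain where our statements differ from those in [1].

**Example 1: a second zero on the circle.** In the model of Section 2.1, let the types alternate, so that $P_{12}=P_{21}=1$. Let every batch have size two, and take $0<\rho<1$. Then $\det M(z)=z^2-A_{12}(z)A_{21}(z)$ is an even function, so it vanishes at $z=-1$. Here $d=2$, and by Theorem 1 there is no zero in the open disc. Propositions 2 and 6 of [1] therefore need the hypothesis $d=1$. Condition (3.9) also fails: depending on the initial state, either every batch begins with type 1 or every batch begins with type 2.

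**Example 2: a zero at the origin.** Let $A(z)=a(z)\,e\pi$, where $a(z)$ is a probability generating function with mean below one. Then $\det M(z)=z(z-a(z))$, so $\hat z=0$. The right-hand side of (3.8) equals

$$(pe)\,\frac{(B(z)-1)\,a(z)}{z-a(z)}\,\pi.$$

This is analytic in the open disc for every $p$, so analyticity of $f$ alone gives no equation. On the other hand, $C(0)=-a(0)(I-e\pi)$ with $a(0)>0$. The system (3.7) therefore gives $p=(1-\rho)\pi/\mathbb E[B]$.

## References

1. Abhishek, M. Boon, O. Boxma and R. Núñez-Queija. A single server queue with batch arrivals and semi-Markov services. *Queueing Systems* 86 (2017), 217–240. Numbering follows arXiv:1801.05998.
2. I. J. B. F. Adan and V. G. Kulkarni. Single-server queue with Markov-dependent inter-arrival and service times. *Queueing Systems* 45 (2003), 113–134.
3. I. J. B. F. Adan, J. S. H. van Leeuwaarden and E. M. M. Winands. On the application of Rouché's theorem in queueing theory. *Operations Research Letters* 34 (2006), 355–360.
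4. D. A. Bini, G. Latouche and B. Meini. *Numerical Methods for Structured Markov Chains.* Oxford University Press, 2005.
5. E. Çinlar. Time dependence of queues with semi-Markovian services. *Journal of Applied Probability* 4 (1967), 356–364.
6. J. W. Cohen and D. G. Down. On the role of Rouché's theorem in queueing analysis. *Queueing Systems* 23 (1996), 281–291.
7. H. R. Gail, S. L. Hantler, M. Sidi and B. A. Taylor. Linear independence of root equations for M/G/1 type Markov chains. *Queueing Systems* 20 (1995), 321–339.
8. H. R. Gail, S. L. Hantler and B. A. Taylor. On a preemptive Markovian queue with multiple servers and two priority classes. *Mathematics of Operations Research* 17 (1992), 365–391.
9. H. R. Gail, S. L. Hantler and B. A. Taylor. Spectral analysis of M/G/1 and G/M/1 type Markov chains. *Advances in Applied Probability* 28 (1996), 114–165.
10. I. C. Gohberg and M. G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. *American Mathematical Society Translations (2)* 14 (1960), 217–287.
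11. R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
12. J. Ivanovs, O. Boxma and M. Mandjes. Singularities of the matrix exponent of a Markov additive process with one-sided jumps. *Stochastic Processes and their Applications* 120 (2010), 1776–1794.
13. T. Kimura, K. Daikoku, H. Masuyama and Y. Takahashi. Light-tailed asymptotics of stationary tail probability vectors of Markov chains of M/G/1 type. *Stochastic Models* 26 (2010), 505–548. Revised version: arXiv:1110.4457.
14. V. Klimenok. On the modification of Rouche's theorem for the queueing theory problems. *Queueing Systems* 38 (2001), 431–434.
15. I. M. Kuzin and A. A. Zamyatin. Distribution of the first hitting point on a boundary set for a random walk in a lattice strip. arXiv:2610.35406, 2026.
16. M. F. Neuts. The single server queue with Poisson input and semi-Markov service times. *Journal of Applied Probability* 3 (1966), 202–230.
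17. M. F. Neuts. Some explicit formulas for the steady-state behavior of the queue with semi-Markovian service times. *Advances in Applied Probability* 9 (1977), 141–157.
18. M. F. Neuts. *Structured Stochastic Matrices of M/G/1 Type and Their Applications.* Marcel Dekker, 1989.
19. J. H. A. de Smit. The queue GI/M/s with customers of different types or the queue GI/H$_m$/s. *Advances in Applied Probability* 15 (1983), 392–419.
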